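# Averaging Likelihood Ratios for Group Privacy in Subsampled Mechanisms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rényi group privacy (RGP) limits how much the output of an algorithm can change when $m$ of its input records change. If the algorithm sees only a Poisson sample of the data, then only a binomially distributed number of these changes reach it. Jiang, Luo, Yang, and Xiao turned this fact into a closed-form RGP bound for all subsampled mechanisms. Their proof has three cases and imports three convexity lemmas. A shorter known route combines a coupling with the joint convexity of the exponentiated Rényi divergence.

We prove the full theorem directly from the definitions. The proof follows one random variable, a likelihood ratio, through a single run of the mechanism. It has no cases, and its only analytic ingredient is Jensen's inequality for $x^\alpha$. The equality condition of that step also shows that the bound can be attained exactly under bounded RGP, and is never attained under unbounded RGP unless it is trivial.

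## 1 INTRODUCTION

Private learning algorithms such as DP-SGD [1] work on random samples of their data. Sampling helps to protect a group of records as well as a single one, since a sample rarely contains more than a few members of the group. The main theorem of Jiang et al. [6, Theorem 3.1] quantifies this effect. Suppose that an algorithm has Rényi privacy cost $\tau_k^*$ at order $\alpha$ for groups of size $k$. After subsampling at rate $q$, its cost for groups of size $m$ is at most $\tau_m$, where

$$e^{(\alpha-1)\tau_m}=\mathbb E\big[e^{(\alpha-1)\tau_K^*}\big]$$

and $K$ follows the binomial distribution $B(m,q)$.

The existing arguments [6, 10] expand the two output distributions as mixtures over all possible samples. They then appeal to lemmas on how Rényi divergence behaves under mixing.

**Main observation.** Sample two neighboring datasets with the same coins, and run the algorithm on just one of the two samples. An observer who sees both the coins and the output $Z$ can compute the likelihood ratio $L$ of $Z$ under the two samples. The hypothesis of the theorem bounds the $\alpha$-th moment of $L$. The conclusion asks for the same bound on the $\alpha$-th moment of $\mathbb E[L\mid Z]$, which is the likelihood ratio available to an observer who sees only $Z$. Since averaging cannot increase the $\alpha$-th moment, the theorem follows.

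**Our contributions.** We turn this observation into a complete proof (Section 3.2). One argument covers bounded and unbounded neighbors, both directions of the divergence, every real $\alpha>1$, and arbitrary output spaces. Table 1 compares it with the earlier arguments. We then use the proof to determine when the bound holds with equality (Section 3.3).

**Table 1: Ingredients of the proofs.**

| Proof | Cases | Convexity facts used |
|---|---|---|
| Jiang et al. [6] | 3 | joint quasi-convexity of $D_\alpha$; convexity of $D_\alpha$ in its second argument; joint convexity of $x^\alpha y^{1-\alpha}$; convexity of $x^\alpha$; concavity of $\log$ |
| Shared coins inserted into the coupling theorem of [10] | 1 | joint convexity of $e^{(\alpha-1)D_\alpha}$ on pairs of distributions (an imported lemma) |
| This paper | 1 | convexity of $x^\alpha$ |

The techniques themselves are classical. Shared coins appear in [6], and conditioning a likelihood ratio is the standard way to prove the data processing inequality [11]. Our contribution is to apply them directly to the subsampled mechanism, which removes every intermediate result about divergences. Section 5 gives the details.

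## 2 PRELIMINARIES

### 2.1 Group Privacy

We use the setting of [6]. A dataset is a finite collection of records. For a randomized algorithm $\mathcal A$, we write $\mathcal A(D)$ for both its output on $D$ and the distribution of that output.

**Definition 2.1** ($m$-neighbors). *Datasets $D$ and $D'$ are $m$-neighbors if they agree apart from $m$ changes. In the unbounded model, a change is one added or removed record. In the bounded model, it is one record together with its replacement.*

**Definition 2.2** (Rényi Divergence [11]). *Let $P$ and $Q$ be distributions on the same measurable space. The likelihood ratio $\mathrm dP/\mathrm dQ$, when it exists, is the function $r\ge 0$, unique up to $Q$-null sets, such that*

$$P(O)=\mathbb E_{Z\sim Q}\big[r(Z)\,\mathbf 1_{Z\in O}\big]\quad\text{for every measurable }O.$$

*For $\alpha>1$, the Rényi divergence is defined by*

$$e^{(\alpha-1)D_\alpha(P\|Q)}=\mathbb E_{Z\sim Q}\big[r(Z)^\alpha\big].$$

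*It is infinite if the likelihood ratio does not exist.*

**Definition 2.3** (Rényi Group Privacy [6, 8]). *An algorithm $\mathcal A$ is $(m,\alpha,\tau)$-RGP in a given model if $D_\alpha(\mathcal A(D)\|\mathcal A(D'))\le\tau$ for every ordered pair $(D,D')$ of $m$-neighbors in that model.*

### 2.2 Subsampled Mechanism

**Definition 2.4** (Subsampled Mechanism). *For a rate $q\in(0,1)$, the procedure $\mathrm{Subsample}(D)$ keeps each record of $D$ independently with probability $q$. The subsampled version of $\mathcal A$ is $\mathcal M=\mathcal A\circ\mathrm{Subsample}$.*

## 3 MAIN RESULTS

Section 3.1 states the bound, Section 3.2 proves it, and Section 3.3 examines when it is attained.

### 3.1 General RGP Bound

**Theorem 3.1** (Jiang et al. [6]). *Fix the bounded or the unbounded model, a group size $m\ge1$, an order $\alpha>1$, and a rate $q\in(0,1)$. Suppose that $\mathcal A$ is $(k,\alpha,\tau_k^*)$-RGP for each $k=0,1,\dots,m$. Then $\mathcal M=\mathcal A\circ\mathrm{Subsample}$ is $(m,\alpha,\tau_m)$-RGP in the same model, with*

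$$\tau_m=\frac1{\alpha-1}\log\left(\sum_{k=0}^m\binom mk(1-q)^{m-k}q^k\,e^{(\alpha-1)\tau_k^*}\right).$$

We take all $\tau_k^*$ to be finite from now on, since otherwise $\tau_m=\infty$ and there is nothing to prove.

### 3.2 Proof of the General RGP Bound

Fix an ordered pair $(D,D')$ of $m$-neighbors. Toss independent coins with heads probability $q$, one for each unchanged record and one for each of the $m$ changes. Let $S\subseteq D$ and $S'\subseteq D'$ consist of the records whose coins show heads. Within either dataset each record has its own coin, so $S\sim\mathrm{Subsample}(D)$ and $S'\sim\mathrm{Subsample}(D')$. The two samples differ by the changes whose coins show heads, so they are $K$-neighbors with $K\sim B(m,q)$.

Run $\mathcal A$ on $S'$ and call the output $Z$, so that $Z\sim\mathcal M(D')$. Set

$$L:=\frac{\mathrm d\mathcal A(S)}{\mathrm d\mathcal A(S')}(Z),$$

which exists because $\tau_K^*<\infty$. By Definition 2.2 and the hypothesis on $\mathcal A$,

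$$\mathbb E[L\,\mathbf 1_{Z\in O}\mid\text{coins}]=\Pr[\mathcal A(S)\in O\mid\text{coins}],\tag{1}$$

$$\mathbb E[L^\alpha\mid\text{coins}]\le e^{(\alpha-1)\tau_K^*}.\tag{2}$$

Averaging (1) over the coins gives, for every measurable $O$,

$$\Pr[\mathcal M(D)\in O]=\mathbb E[L\,\mathbf 1_{Z\in O}]=\mathbb E\big[\mathbb E[L\mid Z]\,\mathbf 1_{Z\in O}\big].$$

This says that $\mathbb E[L\mid Z]$ is the likelihood ratio of $\mathcal M(D)$ to $\mathcal M(D')$, evaluated at $Z$. Hence, by Jensen's inequality and then (2),

$$e^{(\alpha-1)D_\alpha(\mathcal M(D)\|\mathcal M(D'))}=\mathbb E\big[\mathbb E[L\mid Z]^\alpha\big]\le\mathbb E[L^\alpha]\le\mathbb E\big[e^{(\alpha-1)\tau_K^*}\big]=e^{(\alpha-1)\tau_m}.\tag{3}$$

This proves Theorem 3.1. □

**Remark.** Only the finite form of Jensen's inequality is involved. The coins have finitely many outcomes, so for a given $Z$ the quantity $\mathbb E[L\mid Z]$ is a weighted average of finitely many numbers.

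### 3.3 Tightness of the General RGP Bound

Jiang et al. [6, Section 3.3] match their bound with a lower bound up to an additive constant, in the regime $qm=O(1)$. The chain (3) gives an exact criterion. Since $x^\alpha$ is strictly convex and $\mathbb E[L^\alpha]<\infty$, a pair $(D,D')$ attains the bound if and only if

1. $L$ is almost surely a function of $Z$, and
2. inequality (2) is an equality for every outcome of the coins.

The two models behave differently under this criterion.

**Theorem 3.2.** *Let $m\ge1$, $\alpha>1$, and $q\in(0,1)$ be arbitrary.*

*(a) In the bounded model, for every $\sigma>0$ there is an algorithm with $\tau_k^*=\alpha k^2/(2\sigma^2)$ for which some pair of $m$-neighbors attains the bound $\tau_m$.*

*(b) In the unbounded model, if $0<\tau_m<\infty$, then no pair of $m$-neighbors attains the bound.*

PROOF. (a) For records in $\{0,1\}$, let

$$\mathcal A(S)=\Big(|S|,\ \sum_{x\in S}x+\mathcal N(0,\sigma^2)\Big).$$

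Bounded $k$-neighbors have the same size, and their sums differ by at most $k$. The formula $D_\alpha(\mathcal N(a,\sigma^2)\|\mathcal N(b,\sigma^2))=\alpha(a-b)^2/(2\sigma^2)$ [11, Eq. (10)] therefore gives the stated $\tau_k^*$.

Let $D$ consist of $m$ ones and $D'$ of $m$ zeros. Then $S$ consists of $K$ ones and $S'$ of $K$ zeros, so (2) is an equality. Moreover, $Z=(K,Y)$ with $Y\sim\mathcal N(0,\sigma^2)$, and $L=\exp\big((2KY-K^2)/(2\sigma^2)\big)$ is a function of $Z$. Both conditions of the criterion hold.

(b) Suppose that $(D,D')$ attains the bound. Then $L=r(Z)$ almost surely, where $r=\mathrm d\mathcal M(D)/\mathrm d\mathcal M(D')$. With positive probability all coins show tails, in which case $S=S'=\emptyset$ and $L=1$. Thus $\{r\ne1\}$ is a null set for $\mathcal A(\emptyset)$.

Because $\tau_1^*<\infty$, a null set remains null when one record is added to the input. Hence $\{r\neq1\}$ is null for every $\mathcal A(S')$, and therefore for $\mathcal M(D')$. The divergence is then $0$, which contradicts $\tau_m>0$. □

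## 4 APPLICATIONS

The sampling procedure enters the proof only through the construction of $S$ and $S'$. Thus (3) gives

$$D_\alpha(\mathcal M(D)\|\mathcal M(D'))\le\frac1{\alpha-1}\log\mathbb E\big[e^{(\alpha-1)\tau_K^*}\big]\tag{4}$$

whenever the two samples can be drawn together as $K$-neighbors. We record two instances, both of which can also be obtained from [10, Theorem 3.3].

**Unequal sampling rates.** Suppose that each record has a rate fixed in advance, and that a replacement inherits the rate of the record it replaces. Give each coin the corresponding bias. Then (4) holds with $K$ a sum of $m$ independent Bernoulli variables, whose means are the rates of the changed records. Rates computed from the private data are not covered.

**Fixed-size sampling.** In the bounded model, list two $m$-neighbors of size $n$ so that they differ in $m$ positions. Select the same uniformly random set of $b$ positions from both. Then (4) holds with $\Pr[K=k]=\binom mk\binom{n-m}{b-k}\big/\binom nb$.

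## 5 RELATED WORK

Theorem 3.1 is due to Jiang et al. [6], who work in the Rényi framework of Mironov [8]. They motivate it by sampling both datasets with one random seed, and their proof for the bounded model uses a common index set. Our shared coins are the same device. Balle, Barthe, and Gaboardi [2] developed couplings as a general tool for privacy amplification by subsampling.

The shortest earlier route that we know goes through Schuchardt et al. [10, Theorem 3.3]. For any coupling of the two samples, that theorem bounds $e^{(\alpha-1)D_\alpha}$ for the subsampled mechanism by the expectation of the same quantity for the base algorithm. Inserting the shared coins yields Theorem 3.1. The bounded case in [6] is an argument of this kind, with its joint convexity lemma taken from [12]. Sato [9, Lemma 7.2] formalizes a corresponding rule for a single record, again from joint convexity.

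Our proof differs from this route in two respects. First, the route has three layers: a joint convexity lemma, its recursive application to coupled mixtures, and the choice of coupling. We keep the last layer and replace the other two by the tower rule and one use of Jensen's inequality in a single variable. Second, we never expand a mixture or choose a reference density, so discrete, continuous, and mixed outputs need no separate comment. The saving over this route is naturally smaller than the saving over the original proof.

We claim no new inequality. Writing a likelihood ratio as a conditional expectation and applying Jensen's inequality goes back to Kullback and Leibler [7] and Csiszár [3]. Van Erven and Harremoës [11, Proposition 1 and Theorem 1] prove the data processing inequality for Rényi divergence in this way, and joint convexity can be derived from it. Section 3.2 carries out this step in full and assumes neither result.

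For specific noise distributions, mechanism-specific analyses [5, 10] can improve on a general bound such as Theorem 3.1. The example in Theorem 3.2(a) releases the sample size. Feldman, McMillan, and Talwar [4] study how observable sample sizes weaken amplification.

## 6 CONCLUSION

The RGP bound for subsampled mechanisms follows from one identity: hiding the sampling coins replaces the likelihood ratio by its conditional expectation given the output. This identity proves the bound for both neighboring models at once, and it shows that the bound can be attained in the bounded model. We leave open the best bound in the unbounded model that depends only on $q$, $\alpha$, and $\tau_0^*,\dots,\tau_m^*$.

## REFERENCES

[1] M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, and L. Zhang. 2016. Deep Learning with Differential Privacy. In *CCS*.

[2] B. Balle, G. Barthe, and M. Gaboardi. 2018. Privacy Amplification by Subsampling: Tight Analyses via Couplings and Divergences. In *NeurIPS*. arXiv:1807.01647.

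[3] I. Csiszár. 1967. Information-Type Measures of Difference of Probability Distributions and Indirect Observations. *Studia Sci. Math. Hungar.* 2.

[4] V. Feldman, A. McMillan, and K. Talwar. 2026. Counting on Dummies: Privacy Amplification with Observable Counts and Truncated Batches. arXiv:2610.42139.

[5] A. Ganesh. 2024. Tight Group-Level DP Guarantees for DP-SGD with Sampling via Mixture of Gaussians Mechanisms. arXiv:2401.10294.

[6] Y. Jiang, X. Luo, Y. Yang, and X. Xiao. 2024. Calibrating Noise for Group Privacy in Subsampled Mechanisms. arXiv:2408.09943.

[7] S. Kullback and R. A. Leibler. 1951. On Information and Sufficiency. *Ann. Math. Statist.* 22, 1.

[8] I. Mironov. 2017. Rényi Differential Privacy. In *CSF*. arXiv:1702.07476.

[9] T. Sato. 2026. Formalization of Rényi Differential Privacy in Isabelle/HOL (Draft version). arXiv:2610.25636.

[10] J. Schuchardt, M. Stoian, A. Kosmala, and S. Günnemann. 2024. Unified Mechanism-Specific Amplification by Subsampling and Group Privacy Amplification. arXiv:2403.04867.

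[11] T. van Erven and P. Harremoës. 2014. Rényi Divergence and Kullback-Leibler Divergence. *IEEE Trans. Inf. Theory* 60, 7. arXiv:1206.2459.

[12] Y.-X. Wang, B. Balle, and S. P. Kasiviswanathan. 2019. Subsampled Rényi Differential Privacy and Analytical Moments Accountant. In *AISTATS*.
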